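# Playing the Optimal Policy in Constrained Bandits without Identifying It

Claude

*Autonomous unpublished manuscript*

## Abstract

Under constraints, the optimal policy of a bandit typically randomizes between arms. Identifying it can be expensive when the constraints are known and linear, and is generally impossible when they are unknown or curved. We determine how much exploration is needed to *play* it, that is, to output arms whose law is within total variation $\delta$ of the optimal policy $\pi^*$. The constraints may be known or unknown, and linear or convex semialgebraic. At almost every instance, the optimal sample complexity of one play is

$$\Big(\sum_a \pi_a^*\,T_a+o(1)\Big)\log(1/\delta),$$

where $T_a$ is the characteristic time for certifying that arm $a$ is in the optimal support. Getting the mixing weights right has no first-order cost. For known linear constraints we find the complexity of every number of plays. It reaches the cost of identification once that number exceeds an explicit multiple of $\log(1/\delta)$. We also obtain the exact asymptotic complexity of solving an unknown linear program to accuracy $\varepsilon$ in expectation.

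## 1 Introduction

The fixed-confidence theory of pure exploration asks a learner to name a correct answer with probability $1-\delta$. Its central result is that the optimal number of samples is a characteristic time multiplied by $\log(1/\delta)$ (Chernoff, 1959; Garivier and Kaufmann, 2016). Carlsson et al. (2024) established this for the best policy under known linear constraints. They stressed that this policy can be stochastic, and left unknown and non-linear constraints open.

Both open directions meet the same obstacle. The optimal policy moves continuously with the instance, so instances with a different answer lie arbitrarily close and the characteristic time is infinite. Later work therefore identifies approximately optimal policies. However, a stochastic policy is used by drawing arms from it, and a learner might draw correctly from a distribution that it cannot name.

**Example 1 (Rationing a toxic treatment).** A treatment beats a harmless control by an unknown margin $\Delta>0$. Its unknown mean toxicity $b$ exceeds the permitted average $\beta>0$, so the optimal policy treats with probability $\beta/b$. All observations have independent standard Gaussian noise. Estimating $\beta/b$ to accuracy $\delta$ takes order $\delta^{-2}$ samples. Our results show that treating the next patient with probability $\beta/b\pm\delta$ takes

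$$\left(\frac{\beta}{b}\cdot\frac{8}{\Delta^2}+\Big(1-\frac{\beta}{b}\Big)\frac{2}{(b-\beta)^2}+o(1)\right)\log\frac1\delta \tag{1}$$

samples, and no fewer. Before treating, the learner must prove that the treatment works. Before withholding it, the learner must prove that it is too toxic to give to everyone.

This leads to the question we study:

*How many samples does a learner need in order to act like an agent who knows the optimal constrained policy?*

**Our Contributions.** We prove a lower bound (Theorem 1) and give an algorithm that matches it (Theorem 2). For a fixed number of plays, the result covers exponential-family observations, unknown and non-linear constraints, and known restrictions on exploration. For known linear constraints it covers any number of plays. The complexity can then be an arbitrarily small fraction of the identification bound, and we determine when the two agree (Corollary 1). Finally, we find the optimal constant in front of $\log(1/\varepsilon)$ for policies that are $\varepsilon$-optimal and $\varepsilon$-feasible in expectation (Corollary 2).

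### 1.1 Related work

**Identification under constraints.** The closest work is Carlsson et al. (2024). Das and Basu (2026) treat unknown linear constraints through a Lagrangian relaxation. Das, Azize and Basu (2027) prove that exact identification takes infinite expected time when an unknown constraint is tight. They then identify safe $\varepsilon$-optimal policies with asymptotically optimal complexity, up to a discretization. Lardy et al. (2025) identify the best feasible single arm. These works, like the theory of multiple correct answers (Degenne and Koolen, 2019), require the output to lie in a set. We prescribe its law.

**Accuracy in expectation.** By re-solving linear programs, Jiang and Ye (2024) obtain instance-dependent complexity $\tilde O(1/\varepsilon)$ for constrained MDPs. Jiang and Zhang (2026) obtain this rate for an equilibrium estimate with bias $\varepsilon$ in zero-sum games. Their bounds are finite-sample and concern other models, while ours are asymptotic. Asi et al. (2021) estimate a strongly convex minimizer with bias $\varepsilon$ at logarithmic expected cost. Their estimate can leave the domain, so it cannot in general be played.

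**Sampling with unknown probabilities.** Bernoulli factories sample exactly from a function of unknown means (Keane and O'Brien, 1994; Nacu and Peres, 2005). Dughmi et al. (2017) use them to sample solutions of entropy-regularized programs. Exact sampling is impossible once an arm is used at one instance and unused at another. Our characteristic time measures the price of this obstruction.

**Borrowed techniques.** We use randomized multilevel debiasing (McLeish, 2011; Rhee and Glynn, 2015) and split likelihood ratios (Wasserman et al., 2020). We also use the classical decomposition of a law into a cheap part and a rarely sampled remainder (Devroye, 1986). Here the remainder is itself unknown.

## 2 Problem formulation

There are $K$ arms. A pull returns a reward, together with a noisy observation of each unknown cost of that arm. Let $\theta_a$ be the mean observation of arm $a$. We write an instance as $\theta=(\mu,b)$, where $\mu$ collects the rewards and $b$ the unknown costs, if there are any. It lies in a compact box $\mathcal D=[\mu_{\min},\mu_{\max}]^K\times\mathcal D_b$ with non-empty interior. The feasible set and the optimal policy are

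$$\mathcal F(b)=\{\pi\in\mathcal F_0: G_i(b,\pi)\le0\text{ for all }i\},\qquad \pi^*(\theta)=\arg\max_{\pi\in\mathcal F(b)}\mu^\top\pi .$$

Here $\mathcal F_0$ is a known polytope in the simplex, and the $G_i$ are finitely many known functions. The constraints are *linear* if each $G_i$ is affine in $\pi$. They are *known and linear* if $\theta=\mu$ and $\mathcal F=\mathcal F_0$.

At round $t$ the learner chooses $w_t\in\Pi$ and pulls an arm drawn from $w_t$. The set $\Pi$ is known, compact and convex, and contains a policy $\bar w$ of full support. This covers the two scenarios of Carlsson et al. (2024):

- **Scenario 1 (end-of-time):** $\Pi$ is the simplex.
- **Scenario 2 (anytime):** $\Pi$ is the set of policies satisfying the known constraints.

We make three assumptions.

- **Assumption 1.** Each arm's observation is the sufficient statistic of a known regular minimal exponential family, and $\mathcal D$ lies in the open set of mean parameters. Gaussian vectors with known covariance and independent Bernoulli coordinates are examples.
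- **Assumption 2.** The $G_i$ are continuous, semialgebraic, and convex in $\pi$. For each $b\in\mathcal D_b$, some policy in $\mathcal F_0$ satisfies all of them strictly.
- **Assumption 3.** The instance belongs to the set $\Theta\subseteq\mathcal D$ on which the optimum is unique.

After stopping at time $\tau$, the learner outputs a sequence $Y\in[K]^M$ of $M$ *plays*. An agent who knew $\theta$ would use the law $q_\theta=\pi^*(\theta)^{\otimes M}$.

**Definition 1.** A learner is *$(M,\delta)$-faithful* if, for every $\theta\in\Theta$, it stops almost surely and the law of $Y$ is within total variation $\delta$ of $q_\theta$.

Every event concerning the plays then has the same probability as for the informed agent, up to $\delta$. This probability includes the randomness of exploration. A learner that identifies $\pi^*$ with probability $1-\delta$ and draws from its answer is faithful for every $M$.

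We call $\theta$ *regular* if it has a neighborhood inside $\Theta$ on which $\pi^*$ is $C^4$ and has constant support. We measure complexity at regular instances, but require faithfulness on all of $\Theta$.

**Lemma 1.** *The map $\pi^*$ is continuous on $\Theta$, and almost every point of $\mathcal D$ is regular. For known linear constraints, every interior point of $\mathcal D$ with a unique optimum is regular.*

**Notations.** Put $L=\log(1/\delta)$. Let $d(\theta_a,\lambda_a)$ be the KL divergence for arm $a$, and let $D_n(\theta,\lambda)=\sum_a n_a\,d(\theta_a,\lambda_a)$. For a function $h$ on a subset of $\mathcal D$, define

$$\operatorname{Cost}_\theta(h)=\inf\{\|n\|_1:\ n\in\operatorname{cone}(\Pi),\ D_n(\theta,\lambda)\ge h(\lambda)\text{ for all }\lambda\}.$$

A *sweep* is one fresh observation of every arm. Drawing from $\bar w$ and discarding surplus observations produces a sweep in $O(1)$ expected rounds. We write $|\cdot|$ for the Euclidean norm and $B(x,r)$ for an open ball.

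## 3 Lower bound

The plays of a faithful learner are themselves evidence about the instance. The learner cannot reveal much more evidence than it has collected, up to a cap of $L$ set by the error tolerance. To state this, put

$$\varphi_\lambda(y)=\min\{1/\delta,\ q_\theta(y)/q_\lambda(y)\},\qquad\text{with }0/0=0.$$

**Lemma 2 (Evidence lemma).** *Let $\theta,\lambda\in\Theta$. Suppose a learner stops almost surely under both, and its output law under $\lambda$ is within total variation $\kappa\delta$ of $q_\lambda$. Let $N=\sum_{t\le\tau}w_t$. For every $u>0$,*

$$P_\theta\big(D_N(\theta,\lambda)<\log\varphi_\lambda(Y)-2u\big)\le(1+\kappa)e^{-u}+C\,\mathbb E_\theta[\tau]/u^2,$$

*where $C$ depends only on the observation model.*

A bounded number of plays reveals evidence of order $L$ only against instances that nearly exclude a played arm. We therefore define

$$Z_a=\bigcap_{\gamma>0}\overline{\{\lambda\in\Theta:\pi_a^*(\lambda)\le\gamma\}},\qquad T_S(\theta)^{-1}=\sup_{w\in\Pi}\ \inf_{\lambda\in\bigcup_{a\in S}Z_a}D_w(\theta,\lambda).$$

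We set $T_S=0$ if the union is empty, and write $T_a=T_{\{a\}}$. Let $S(y)$ be the set of arms appearing in $y$. The *characteristic time of $M$ plays* is

$$T^{(M)}(\theta)=\mathbb E_{Y\sim q_\theta}\big[T_{S(Y)}(\theta)\big],\qquad\text{so that}\qquad T^{(1)}(\theta)=\sum_a\pi_a^*(\theta)\,T_a(\theta).$$

**Theorem 1 (Lower bound).** *Let $\theta$ be regular. As $\delta\to0$, every family of $(M,\delta)$-faithful learners satisfies the following.*

*(a) If $M$ is fixed, then $\mathbb E_\theta[\tau]\ge T^{(M)}(\theta)L-o(L)$.*

*(b) If the constraints are known and linear and $M=M(\delta)$ is arbitrary, then $\mathbb E_\theta[\tau]\ge\mathcal C_{M,\delta}(\theta)-o(L)$, where*

$$\mathcal C_{M,\delta}(\theta)=\mathbb E_{Y\sim q_\theta}\Big[\operatorname{Cost}_\theta\big(\lambda\mapsto\log\varphi_\lambda(Y)\big)\Big].$$

The proofs for this section are in Appendix B.

### 3.1 Lower bound for linear constraints

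**Lemma 3.** *For linear constraints, known or unknown,*

$$Z_a=\{\lambda\in\mathcal D:\text{some optimal policy of }\lambda\text{ omits }a\}=\overline{\{\lambda\in\Theta:\pi_a^*(\lambda)=0\}}.$$

For known linear constraints, let $\mathcal N(v)$ be the set of instances in $\mathcal D$ at which the vertex $v$ is optimal. Let $T_{\mathcal F}(\mu)$ be the characteristic time for identification of Carlsson et al. (2024).

**Corollary 1.** *In setting (b), if $M/L\to\alpha\in(0,\infty]$, then $\mathcal C_{M,\delta}(\mu)/L$ converges to*

$$\left(\sup_{w\in\Pi}\ \min_{v\ne\pi^*}\ \frac{\inf_{\lambda\in\mathcal N(v)}D_w(\mu,\lambda)}{\min\{1,\ \alpha\,\mathrm{KL}(\pi^*\|v)\}}\right)^{-1}. \tag{2}$$

*This equals $T_{\mathcal F}(\mu)$ whenever $\alpha\ge1/\min_{v\ne\pi^*}\mathrm{KL}(\pi^*\|v)$.*

**Impact of constraints: geometric view.** Identification must exclude every other normal cone with confidence $1-\delta$. A fixed number of plays must exclude only the cones of vertices that drop a played arm. Between these regimes, each cone is weighted by how easily the plays distinguish its vertex from $\pi^*$. Without constraints, all these divergences are infinite, and every regime gives the best-arm bound of Garivier and Kaufmann (2016).

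## 4 Algorithms

**Algorithm design.** The lower bound suggests drawing the plays first and then certifying only what was drawn. This procedure has a bias far larger than $\delta$. However, the bias is a known function of the unknown instance, so a rarely executed *audit* can cancel it. We show that this function is flat enough near a regular instance for the audit to cost $o(L)$ on average.

**Component 1: A sampler for smooth targets.** Let $g=(g_y)$ be a continuous map from $\Theta$ to the distributions on a finite set. We call $g$ *$H$-tame* on a ball if the ball lies in $\Theta$ and, on that ball, each $g_y$ is $C^3$ with

$$\|\nabla^ig_y\|\le H^ig_y\qquad(i=1,2,3).$$

**Lemma 4 (Sampling lemma).** *There are constants $C$ and $\delta_0>0$, depending only on the observation model and $\bar w$, with the following property. For $H\ge1$ and $\delta\le\delta_0$, there is a procedure $\mathrm{Sample}(g,H,\delta)$ that, at every $\lambda\in\Theta$, stops almost surely with output law within total variation $\delta$ of $g(\lambda)$. If $g$ is $H$-tame on $B(\theta,1/H)$, its expected number of rounds at $\theta$ is at most $CH^2L$.*

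**Component 2: Draw and check.** Set $\eta=1/\log L$. Let $\bar q(y)$ be the distribution proportional to $\sup_{x\in\Theta}q_x(y)$. We aim at the slightly smoothed target

$$f_\lambda=(1-\delta)q_\lambda+\delta\bar q.$$

Suppose $y$ is drawn using a pilot estimate $x$. The instances to be excluded, and the evidence required against each, are

$$\mathrm{Alt}(x,y)=\{\lambda\in\Theta:q_x(y)>(1+\eta/2)f_\lambda(y)\},\qquad \iota_{x,y}(\lambda)=\log\frac{q_x(y)}{f_\lambda(y)}.$$

> **Algorithm 1: Draw-Check-Audit (DCA)**
>
> 1. With probability $\eta$, go to line 5.
> 2. Let $x$ be the mean of $\lceil\sqrt L\rceil$ sweeps. If $x\notin\Theta$, go to line 5. Otherwise draw $Y\sim q_x$.
> 3. Choose $n\in\operatorname{cone}(\Pi)$ minimizing $\|n\|_1$, up to an additive 1, subject to $\min_an_a\ge\sqrt L$, $\|n\|_1\le L\log L$, and $D_n(x,\lambda)\ge\iota_{x,Y}(\lambda)+L^{9/10}$ for all $\lambda\in\mathrm{Alt}(x,Y)$. If there is no such $n$, go to line 5.
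> 4. Pull from $n/\|n\|_1$ until each arm $a$ has $\lceil n_a\rceil$ fresh observations, discarding any surplus. If their log-likelihood ratio of $x$ against $\lambda$ is at least $\iota_{x,Y}(\lambda)$ for all $\lambda\in\mathrm{Alt}(x,Y)$, return $Y$.
> 5. Return $\mathrm{Sample}(g,\eta^{-1/3},\delta)$, using fresh observations and the map $g$ in (3).

**Component 3: Audit.** Let $m_\lambda(y)$ be the probability that lines 2–4, when run on instance $\lambda$, return $y$. The audit samples the missing mass:

$$g_y(\lambda)=\frac{f_\lambda(y)-(1-\eta)m_\lambda(y)}{1-(1-\eta)\sum_{y'}m_\lambda(y')}. \tag{3}$$

The check in line 4 ensures that the numerator is positive wherever $f_\lambda(y)$ is.

**Theorem 2 (Upper bound for DCA).** *For all sufficiently small $\delta$, DCA run with parameter $\delta/2$ is $(M,\delta)$-faithful. At every regular $\theta$,*

$$\mathbb E_\theta[\tau]\le T^{(M)}(\theta)L+o(L)\ \text{ in setting (a)},\qquad \mathbb E_\theta[\tau]\le\mathcal C_{M,\delta}(\theta)+o(L)\ \text{ in setting (b)}.$$

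Thus one algorithm attains the lower bound at all regular instances. The proofs for this section are in Appendix C.

For linear constraints, call a learner *$\varepsilon$-accurate* if, on every instance in $\Theta$, it stops almost surely and returns a random point $\hat\pi$ of the simplex whose mean $\mathbb E[\hat\pi]$ loses at most $\varepsilon$ reward and violates each constraint by at most $\varepsilon$.

**Corollary 2.** *For linear constraints, known or unknown, every family of $\varepsilon$-accurate learners satisfies*

$$\liminf_{\varepsilon\to0}\frac{\mathbb E_\theta[\tau]}{\log(1/\varepsilon)}\ge\sum_a\pi_a^*(\theta)\,T_a(\theta)$$

*at every regular $\theta$. One family attains this limit at all regular $\theta$.*

The optimal learner in Corollary 2 returns a single arm. If a concentrated recommendation is wanted, one can return the frequencies of $M$ faithful plays. They have bias $O(\delta)$ and mean squared error at most $1/M+2\delta$. For every fixed $M$, the leading constant is at most $T_{\operatorname{supp}\pi^*}(\theta)$.

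## 5 Analysis of examples

We take independent standard Gaussian noise and Scenario 1.

**Observation 1: Playing can be cheap when identification is impossible.** In Example 1, an optimal policy omits the treatment exactly when the treatment is no better than the control. Excluding this has characteristic time $8/\Delta^2$. An optimal policy omits the control exactly when the treatment is at least as good and has toxicity at most $\beta$. Excluding this has characteristic time $2/(b-\beta)^2$. Lemma 3 and Theorems 1–2 give (1).

**Observation 2: A hard comparison is paid for only when its arm is played.** Under the caps $\pi_a\le1/k$, the optimum is uniform on the best $k$ arms. Let the gap $\Delta$ between ranks $k$ and $k+1$ tend to zero, with the other consecutive gaps fixed. Then $T_{\mathcal F}\sim T_k\sim8/\Delta^2$, while $T_1,\dots,T_{k-1}$ stay bounded. Hence $T^{(1)}\sim T_{\mathcal F}/k$.

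**Observation 3: Minimum exposure removes the leading term.** Take two arms with gap $\Delta$ and require $\pi_a\ge\gamma$, where $0<\gamma<1/2$. Then $T_{\mathcal F}=8/\Delta^2$, but $T^{(M)}=0$ for every fixed $M$. For $M\sim\alpha L$, formula (2) gives

$$\frac8{\Delta^2}\min\Big\{1,\ \alpha(1-2\gamma)\log\frac{1-\gamma}{\gamma}\Big\}.$$

## 6 Conclusions and future directions

For a stochastic optimal policy, playing and identifying have different sample complexities. We determined the complexity of playing to first order. It remains logarithmic in $1/\delta$ under unknown and curved constraints.

The results are statistical and asymptotic. The audit evaluates $m_\lambda$ and its derivatives, and we claim no bound on its running time. We have not optimized the $o(L)$ term. We also do not determine the complexity at non-regular instances, or for growing $M$ under unknown or curved constraints.

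# Appendix

Positive constants $c,C$ may change between lines. They may depend on the model, and in the proofs of the theorems also on $\theta$. They may depend on $M$ in setting (a), but never in setting (b).

## A Useful definitions and results

### A.1 Exponential families

The following facts hold uniformly on $\mathcal D$, by compactness and smoothness of the log-partition functions.

**(F1)** The divergences $d$ are Lipschitz in both arguments, and $D_{\bar w}(x,\lambda)\ge c|x-\lambda|^2$. The log-likelihood ratio of one observation has bounded second moment.

**(F2)** If $\hat\theta$ is an empirical mean using fixed numbers of observations, at least $n$ per arm, then

$$P_\lambda(|\hat\theta-\lambda|\ge r)\le Ce^{-cn\min(r,r^2)}.$$

**(F3)** Let $\nu$ denote the natural parameter. With $n_a$ observations of each arm $a$, the log-likelihood ratio of $x$ against $\lambda$ is

$$D_n(x,\lambda)+\sum_an_a\big(\nu(x_a)-\nu(\lambda_a)\big)^\top(\hat\theta_a-x_a)\ \ge\ D_n(x,\lambda)-C\|n\|_1|\hat\theta-x|.$$

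**(F4)** Let $W$ be a polynomially bounded function of $n$ sweeps with mean $\hat\theta$. Then $\lambda\mapsto\mathbb E_\lambda W$ is smooth, and

$$\|\nabla^i\mathbb E_\lambda W\|\le C\,\mathbb E_\lambda\big[|W|\,(\sqrt n+n|\hat\theta-\lambda|)^i\big]\qquad(0\le i\le3).$$

To see this, differentiate under the integral. The log-likelihood has gradient $O(n|\hat\theta-\lambda|)$, and its second and third derivatives are $O(n+n|\hat\theta-\lambda|)$.

**(F5)** Let $\psi$ be a fixed compactly supported $C^4$ function, and let $\hat\theta$ be the mean of $n$ sweeps. Then $\mathbb E_\lambda\psi(\hat\theta)-\psi(\lambda)$ and its first three derivatives are $O(n^{-1/2})$.

To prove this at $\lambda_0$, write $\psi=P+R$, with $P$ the cubic Taylor polynomial at $\lambda_0$. Since $|R(x)|\le C|x-\lambda_0|^4$, facts (F2) and (F4) bound $\mathbb E_\lambda R(\hat\theta)$ and its first three derivatives at $\lambda_0$ by $Cn^{-2+3/2}$. The difference $\mathbb E_\lambda P(\hat\theta)-P(\lambda)$ consists of a covariance term divided by $n$ and a third-cumulant term divided by $n^2$. Both terms are smooth in $\lambda$.

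### A.2 Regular instances: Proof of Lemma 1

Convexity and strict feasibility make $b\mapsto\mathcal F(b)$ continuous. By the maximum theorem (Berge, 1963), the set of optimal policies is upper hemicontinuous in the instance. Hence $\pi^*$ is continuous on $\Theta$.

For each $b$, the support function of $\mathcal F(b)$ is differentiable at almost every $\mu$, and the optimum is unique there. So $\Theta$ has full measure in $\mathcal D$.

The set $\Theta$ and the map $\pi^*$ are semialgebraic. Smooth cell decomposition (van den Dries, 1998, Chapter 7) partitions $\Theta$ into finitely many cells, on each of which $\pi^*$ is $C^4$ with constant support. Cells that are not open have measure zero.

For known linear constraints, a uniquely optimal vertex remains uniquely optimal under small perturbations. ∎

## B Lower bound on sample complexity

We treat both settings together. For $q_\theta(y)>0$, put

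$$h_y(\lambda)=L\cdot\mathbf 1\Big\{\lambda\in\bigcup_{a\in S(y)}Z_a\Big\}\ \text{ in (a)},\qquad h_y(\lambda)=\log\varphi_\lambda(y)\ \text{ in (b)}.$$

Otherwise put $h_y=0$. In both settings, the claimed complexity is

$$\mathcal C=\mathbb E_{Y\sim q_\theta}\operatorname{Cost}_\theta(h_Y).$$

We have $h_y\le L$, and by regularity $h_y$ vanishes on a fixed neighborhood of $\theta$. Hence (F1) gives

$$D_{\bar w}(\theta,\lambda)\ge c\ \text{ whenever }h_y(\lambda)>0,\qquad\text{and}\qquad\operatorname{Cost}_\theta(h_y)\le CL. \tag{4}$$

### B.1 Evidence lemma: Proof of Lemma 2

Since $0\le\varphi_\lambda\le1/\delta$ and $\sum_yq_\lambda(y)\varphi_\lambda(y)\le1$, we have $\mathbb E_\lambda\varphi_\lambda(Y)\le1+\kappa$. Let $\ell$ be the log-likelihood ratio of $\theta$ against $\lambda$ at time $\tau$. A change of measure gives

$$P_\theta\big(\ell<\log\varphi_\lambda(Y)-u\big)=\mathbb E_\lambda\big[e^\ell;\ \ell<\log\varphi_\lambda(Y)-u\big]\le(1+\kappa)e^{-u}.$$

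Under $\theta$, the increment of the log-likelihood ratio at round $t$ has conditional mean $D_{w_t}(\theta,\lambda)$ and bounded conditional variance. Therefore

$$\mathbb E_\theta\big(\ell-D_N(\theta,\lambda)\big)^2\le C\,\mathbb E_\theta\tau.$$

Chebyshev's inequality and a union bound finish the proof. ∎

### B.2 Proof of Theorem 1

By (4), we may assume $\mathbb E_\theta\tau\le CL$. Fix $\epsilon>0$.

**Step 1: A finite set of alternatives.** We construct $E\subset\Theta$, of size bounded independently of $\delta$, with the following property. Whenever $h_y(\lambda)>0$, some $\lambda'\in E$ satisfies $|\lambda-\lambda'|\le\epsilon$ and $\log\varphi_{\lambda'}(y)=h_y(\lambda)$.

In (a), take a finite $\epsilon/2$-net of each $Z_a$. Replace each net point by a point $\lambda'\in\Theta$ within $\epsilon/2$ of it with $\pi_a^*(\lambda')\le\delta^2$. If $a\in S(y)$ and $q_\theta(y)>0$, then $\varphi_{\lambda'}(y)=1/\delta$ for small $\delta$.

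In (b), take a finite $\epsilon$-net inside each set $\{\lambda\in\Theta:\pi^*(\lambda)=v\}$.

**Step 2: The learner's allocation is almost feasible.** Apply Lemma 2 with $u=L^{2/3}$ to every point of $E$. By (F1) and $\|N\|_1=\tau$, with probability $1-o(1)$,

$$D_N(\theta,\lambda)\ge h_Y(\lambda)-2u-C\epsilon\tau\qquad\text{for all }\lambda.$$

Since $N\in\operatorname{cone}(\Pi)$, (4) shows that $N+C(u+\epsilon\tau)\bar w$ is then feasible for $h_Y$. On this event,

$$\operatorname{Cost}_\theta(h_Y)\le(1+C\epsilon)\tau+Cu.$$

**Step 3: Taking expectations.** The cost is always at most $CL$, and the law of $Y$ is within $\delta$ of $q_\theta$. Thus $\mathcal C\le(1+C\epsilon)\mathbb E_\theta\tau+o(L)$, with $C$ independent of $\epsilon$. Let $\epsilon\to0$. ∎

### B.3 Linear constraints: Proofs of Lemma 3 and Corollary 1

If $\lambda\in Z_a$, upper hemicontinuity gives an optimal policy of $\lambda$ that omits $a$.

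Now suppose $\lambda$ has such an optimal policy. We make three arbitrarily small changes to its rewards.

1. Shrink them toward the center of $[\mu_{\min},\mu_{\max}]^K$. This preserves the optimal set.
2. Lower the reward of arm $a$. Every optimal policy now omits $a$.
3. Apply a much smaller generic perturbation. One of these optimal vertices becomes the unique optimum.

Hence $\lambda$ lies in the closure of $\{\lambda'\in\Theta:\pi_a^*(\lambda')=0\}$. That closure is contained in $Z_a$, which proves Lemma 3.

For Corollary 1, $h_y$ is constant on each set $\{\pi^*=v\}$. After shrinking as above, one can perturb in a direction that exposes $v$, so this set has closure $\mathcal N(v)$. By the law of large numbers, the value of $h_Y/L$ on it converges in probability to $\min\{1,\alpha\,\mathrm{KL}(\pi^*\|v)\}$, for each $v\ne\pi^*$.

The cost is positively homogeneous in these finitely many values. It is also Lipschitz in them, since adding a multiple of $\bar w$ repairs any deficit. Bounded convergence gives (2). If all the denominators in (2) equal 1, the alternatives form the closure of the set on which $\pi^*$ is suboptimal. This gives $T_{\mathcal F}$. ∎

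## C Upper bounds on sample complexity

### C.1 Sampling lemma: Proof of Lemma 4

Put $r=1/(10H)$, $r_j=2^{-j}r$ and $n=\lceil C_1H^2L\rceil$. By (F2), we can choose $C_1$ so that, for all integers $s\ge1$ and $j\ge0$, the mean of $s4^jn$ sweeps lies in $B(\lambda,r_j)$ except with probability $\delta^{5s}$.

A *level-$j$ estimate* is the mean of $4^jn$ fresh sweeps. It is *accurate* if it lies in $B(\lambda,r_j)$.

**Step 1: The procedure.** Take a level-0 estimate $x$. Use the smooth branch if $g$ is $H$-tame on $B(x,2r)$, and the fallback otherwise.

*Smooth branch.* Define

$$Q(z;u,v)=g(z)+\nabla g(z)\Big[\frac{u+v}2-z\Big]+\frac12\nabla^2g(z)[u-z,v-z].$$

Take level-0 estimates $z_0,u_0,v_0$. Let $J=\lceil L\rceil$, and select $j\in\{1,\dots,J\}$ with probability $8^{-j}$. Take a level-$(j-1)$ estimate $z'$ and level-$j$ estimates $z,u,v$. Form

$$\hat g=Q(z_0;u_0,v_0)+8^j\big(Q(z;u,v)-Q(z';u,v)\big).$$

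If no $j$ is selected, omit the second term. Draw the output from $\hat g$. If an estimate lies outside $B(x,2r)$, or $\hat g$ is not a distribution, return an arbitrary output.

*Fallback.* At stage $s=1,2,\dots$, let $x_s$ be the mean of $s4^sn$ fresh sweeps. Stop if $B(x_s,r_s)\cap\Theta$ is non-empty and $g$ has total-variation diameter at most $\delta/2$ on it. Draw from the value of $g$ at a point of this set.

**Step 2: Correctness of the fallback.** Continuity of $g$ and the Borel–Cantelli lemma show that it stops almost surely. Its error is at most $\delta/2+\sum_s\delta^{5s}$.

**Step 3: Positivity in the smooth branch.** Suppose $x$ and all later estimates are accurate. They lie in $B(\lambda,r)\subset B(x,2r)$. On this ball, tameness keeps $g_y$ within a factor $e^{0.1}$ of $g_y(\lambda)$. Thus

$$Q_y(z_0;u_0,v_0)\ge g_y(z_0)(1-0.2-0.02)\ge0.7\,g_y(\lambda).$$

Differentiating $Q$ in $z$ gives

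$$\nabla_zQ(z;u,v)=\tfrac12\nabla^3g(z)[u-z,v-z,\cdot\,].$$

The segment from $z'$ to $z$ has length at most $3r_j$, and its points are within $3r_j$ of both $u$ and $v$. Hence

$$8^j\,|Q_y(z;u,v)-Q_y(z';u,v)|\le\tfrac{27}2(Hr)^3e^{0.1}g_y(\lambda)\le0.02\,g_y(\lambda).$$

The coordinates of each $Q$ sum to 1, so $\hat g$ is a distribution.

**Step 4: Bias in the smooth branch.** Fix an accurate $x$. Replace each later estimate by an independent copy conditioned on being accurate. This changes the output law by at most $7\delta^5$. By Cauchy–Schwarz, each conditioned estimate has mean within $C\delta^2/H$ of $\lambda$.

Let $P_z$ be the quadratic Taylor polynomial of $g$ at $z$. Let $p_j=\mathbb E P_z(\lambda)$, where $z$ is a conditioned level-$j$ estimate. The function $Q$ is affine in each of $u$ and $v$, and $Q(z;u,u)=P_z(u)$. So each $Q$-term whose first argument has level $j$ has expectation $p_j+O(\delta^2)$ in $\ell_1$. The sum telescopes:

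$$\mathbb E\hat g=p_0+\sum_{j=1}^J(p_j-p_{j-1})+O(J\delta^2)=g(\lambda)+O(8^{-J}+J\delta^2).$$

These bounds do not depend on the number of outputs, because $\sum_y\|\nabla^ig_y\|\le H^i$. The estimate $x$ is inaccurate with probability at most $\delta^5$. Together with Step 2, the total error is at most $\delta$ for small $\delta$.

**Step 5: Cost.** The smooth branch uses $O(n+\sum_j8^{-j}4^jn)=O(n)$ sweeps in expectation.

Suppose $g$ is $H$-tame on $B(\theta,1/H)$. At $\theta$, the fallback is entered with probability at most $\delta^5$. Since $g$ is $H$-Lipschitz in $\ell_1$ on this ball, the fallback stops at any stage with $2^{-s}\le\delta$ and $|x_s-\theta|<r_s$. Its expected cost is therefore $O(nL\delta^{-2})$, and its contribution to the total is $O(n)$. ∎

### C.2 Upper bound for DCA: Proof of Theorem 2

We show that DCA with parameter $\delta$ is $(M,2\delta)$-faithful and costs at most $\mathcal C+o(L)$. Halving $\delta$ changes $\mathcal C$ by $O(1)$.

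**Step 1: Faithfulness.** For all $x,\lambda\in\Theta$ and all $y$,

$$q_x(y)\,P_\lambda(\text{line 4 returns }y\mid x,\,Y=y)\le(1+\eta/2)f_\lambda(y). \tag{5}$$

If $\lambda\notin\mathrm{Alt}(x,y)$, this holds by definition. Otherwise it is Markov's inequality for the likelihood ratio, which has mean 1 under $\lambda$.

Averaging over $x$ gives $m_\lambda\le(1+\eta/2)f_\lambda$. So the numerator of (3) satisfies

$$R_y(\lambda):=f_\lambda(y)-(1-\eta)m_\lambda(y)\ge\frac\eta2f_\lambda(y). \tag{6}$$

The denominator is $\bar R(\lambda)=\sum_yR_y(\lambda)\ge\eta$. It equals the probability of reaching line 5. By Lemma 1 and (F4), $g$ is a continuous map into distributions.

By Lemma 4, the output law of DCA is within $\delta$ of

$$(1-\eta)m_\lambda+\bar R(\lambda)g(\lambda)=f_\lambda.$$

This is in turn within $\delta$ of $q_\lambda$.

**Step 2: Local bounds.** Fix a regular $\theta$. Choose $\rho$ so that the closure of $B(\theta,3\rho)$ lies in the neighborhood given by regularity, and put $U=B(\theta,2\rho)$. On $B(\theta,3\rho)$, each function $x\mapsto q_x(y)$ is constant in (b). In (a), it is either identically zero, or $C^4$ and bounded away from zero.

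The normalizing constant of $\bar q$ is at most $K^M$ in (a), and at most the number of vertices in (b). Hence, for all $x,\lambda\in\Theta$,

$$q_x(y)\le Cf_\lambda(y)/\delta\qquad\text{and}\qquad\iota_{x,y}(\lambda)\le L+C. \tag{7}$$

Let $x\in U$ and $q_\theta(y)>0$. The function $\log q_\cdot(y)$ is Lipschitz on $B(\theta,3\rho)$, and $\delta=o(\eta)$. So every $\lambda\in\mathrm{Alt}(x,y)$ satisfies $|\lambda-x|\ge c\eta$, and thus

$$D_{\bar w}(x,\lambda)\ge c\eta^2. \tag{8}$$

**Step 3: The check rarely fails near $\theta$.** For such $x$ and $y$, the vector $C_2L\bar w$ is feasible in line 3, provided the constant $C_2$ is large and $\delta$ is small. For alternatives inside $B(\theta,3\rho)$, use $\iota_{x,y}\le C$ and (8). For those outside, use $|\lambda-x|\ge\rho$, (F1) and (7).

Now let the true instance be $\lambda\in B(\theta,\rho)$. By (F2), the pilot and the empirical mean in line 4 are both within $L^{-1/5}$ of $\lambda$, except with probability at most

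$$\xi=Ce^{-cL^{1/10}}.$$

On this event $x\in U$. By (F3), every log-likelihood ratio in line 4 is at least $D_n(x,\cdot)-CL^{4/5}\log L$. The margin $L^{9/10}$ then ensures that the check passes.

**Step 4: Cost of drawing and checking.** Fix $\epsilon\in(0,1)$. Suppose $|x-\theta|\le L^{-1/5}$ and $q_\theta(y)>0$. Take $n^\circ$ feasible for $h_y$ with $\|n^\circ\|_1\le\operatorname{Cost}_\theta(h_y)+1$. We claim that $n=n^\circ+\epsilon L\bar w$ is feasible in line 3 for small $\delta$. The two size conditions follow from (4) and the full support of $\bar w$.

In (b), the alternatives lie outside $B(\theta,3\rho)$ and satisfy $\iota_{x,y}\le h_y+C$. By (F1),

$$D_n(x,\lambda)\ge h_y(\lambda)-CL^{4/5}+c\epsilon L,$$

which suffices.

In (a), put $Z=\bigcup_{a\in S(y)}Z_a$. On $Z$ we have $D_n(\theta,\lambda)\ge(1+c\epsilon)L$. By (F1), $D_n(x,\lambda)\ge(1+c\epsilon/2)L$ on an open neighborhood of $Z$ that does not depend on $\delta$. This suffices there, by (7). Outside that neighborhood, compactness and the definition of $Z_a$ give $q_\lambda(y)\ge\gamma(\epsilon)>0$. So $\iota_{x,y}(\lambda)=O(1)$, while (8) gives $D_n(x,\lambda)\ge c\epsilon\eta^2L\gg L^{9/10}$. This proves the claim.

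In line 4, the waiting time for each arm is negative binomial. Since $n_a\ge\sqrt L$, it has mean $(1+o(1))\|n\|_1$ and relative standard deviation at most $L^{-1/4}$. So line 4 takes $(1+o(1))\|n\|_1$ expected rounds.

For the pilots considered here, $q_x(y)=(1+o(1))q_\theta(y)$ uniformly in $y$. The other pilots contribute $O(\xi L\log L)$ rounds, and line 2 takes $O(\sqrt L)$. Since $\epsilon$ was arbitrary, lines 2–4 cost at most $\mathcal C+o(L)$.

**Step 5: The bias is flat.** We prove that, for $\lambda\in B(\theta,\rho)$ and every $y$,

$$\big\|\nabla^i\big(m_\lambda(y)-q_\lambda(y)\big)\big\|\le CL^{-1/4}f_\lambda(y)\qquad(0\le i\le3). \tag{9}$$

In (a), let $\psi(x)=\chi(x)q_x(y)$, where $\chi$ is a smooth cutoff that equals 1 on $U$ and is supported in $B(\theta,3\rho)$. In (b), let $\psi$ be the constant $q_\theta(y)$. In both settings, $\psi(x)=q_x(y)$ on $U$ and $0\le\psi\le Cf_\lambda(y)$.

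Let $I_y$ indicate that lines 2–4 would return $y$ if $y$ were drawn. With $x$ the pilot, put

$$W=q_x(y)I_y-\psi(x),$$

where the first term is zero if $x\notin\Theta$. Then

$$m_\lambda(y)-q_\lambda(y)=\big(\mathbb E_\lambda\psi(x)-\psi(\lambda)\big)+\mathbb E_\lambda W.$$

The first bracket vanishes in (b), and also in (a) when $q_\theta(y)=0$. In the remaining case $f_\lambda(y)\ge c$, and (F5) with $n=\lceil\sqrt L\rceil$ gives the bound in (9).

For the second term,

$$\mathbb E_\lambda|W|\le\mathbb E_\lambda[q_x(y)I_y;\ x\notin U]+\mathbb E_\lambda[\psi(x);\ x\notin U\text{ or }I_y=0]\le C\xi f_\lambda(y).$$

Here we used (5) conditionally on $x$ for the first expectation, and Step 3 for the second. Also $|W|\le Ce^Lf_\lambda(y)$, by (7).

The variable $W$ is a function of $n=\lfloor L^2\rfloor$ sweeps. Apply (F4), and split according to whether $\sqrt n+n|\hat\theta-\lambda|$ exceeds $L^3$. Using (F2) for the tail,

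$$\|\nabla^i\mathbb E_\lambda W\|\le C\big(L^9\xi+e^{L-L^2}\big)f_\lambda(y).$$

This proves (9).

**Step 6: Cost of the audit.** Write

$$R_y(\lambda)=(\eta-\delta)q_\lambda(y)+\delta\bar q(y)-(1-\eta)\big(m_\lambda(y)-q_\lambda(y)\big).$$

On $B(\theta,\rho)$, Step 2 gives $\|\nabla^iq_\lambda(y)\|\le Cf_\lambda(y)$. By (9) and (6), for $i=1,2,3$,

$$\|\nabla^iR_y(\lambda)\|\le C(\eta+L^{-1/4})f_\lambda(y)\le CR_y(\lambda).$$

Summing over $y$ gives the same bound for $\bar R$. The quotient rule then gives $\|\nabla^ig_y\|\le Cg_y$, with $C$ independent of $\delta$. Since $H=\eta^{-1/3}\to\infty$, the map $g$ is $H$-tame on $B(\theta,1/H)$ for small $\delta$.

By (9), the audit is reached with probability $\bar R(\theta)=\eta+O(L^{-1/4})$. By Lemma 4, it contributes

$$O(\eta H^2L)=O(\eta^{1/3}L)=o(L)$$

expected rounds. Together with Step 4, this proves the theorem. ∎

### C.3 Accuracy in expectation: Proof of Corollary 2

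**Upper bound.** The rewards and constraint coefficients are bounded on $\mathcal D$. So a $(1,\varepsilon/C)$-faithful learner that returns the point mass at its play is $\varepsilon$-accurate. Apply Theorem 2.

**Lower bound.** Hoffman's (1952) bound states that the distance to a non-empty polyhedron is at most a constant times the largest violation of its defining inequalities. Apply it to the optimal set $\{\pi^*(\lambda)\}$. Any $\varepsilon$-accurate learner then satisfies

$$\|\mathbb E_\lambda\hat\pi-\pi^*(\lambda)\|_1\le\kappa_\lambda\varepsilon\qquad\text{for every }\lambda\in\Theta.$$

Draw one play from $\hat\pi$ and set $\delta=\varepsilon$. By Lemma 3, the points of $E$ in Appendix B.2 can be chosen with $\pi_a^*(\lambda')=0$, independently of $\delta$. Only finitely many constants $\kappa_\lambda$ then occur, including $\kappa_\theta$, and Lemma 2 allows for them. Steps 2 and 3 of that proof give the claim. ∎
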